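\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\br}{\mathbf r}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OMMP}{{\rm OMMP}}
\newcommand{\Est}{{\rm Est}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title[The arithmetic cost of orthogonal matching pursuit]{The arithmetic cost of orthogonal matching pursuit and multi-matching pursuit}
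\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a dense $m\times N$ matrix, $K$ iterations of orthogonal matching pursuit (OMP) normally take order $KmN$ operations. The multi-matching pursuit $\OMMP(M)$ takes $M$ atoms at a time in order to lower this cost. We show that the cost can be lowered without changing the output of OMP. Suppose that a real matrix with normalized columns satisfies $(K,\delta)$-RIP for a fixed $\delta<1$, and that the largest correlation stays above $2/\sqrt K$ times the norm of the residual. Then a randomized implementation returns, with high probability, exactly the atoms and iterates of OMP in $O(KN\log^3(2K)\log N+mK^2)$ exact arithmetic operations. Up to logarithms, this is at most the classical cost of one matrix--vector product and one least squares problem. Under $(31s,1/3)$-RIP with $K=30s$, the condition on correlations holds for every noiseless $s$-sparse signal, however fast it decays. In contrast, we reduce triangle detection to finding the atoms that $\OMMP(M)$ selects for noiseless sparse signals under RIP, for each fixed $M\ge2$. A similar reduction applies to OMP without the condition on correlations. Our method also computes nondegenerate Lasso paths exactly, without RIP, while the penalty exceeds a prescribed fraction of the residual norm. Each breakpoint then involves only the nearly active columns.
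\end{abstract}
\maketitle

\section{Introduction}

\subsection{Orthogonal Matching Pursuit}

Orthogonal matching pursuit (OMP) approximates a vector $\y\in\R^m$ by a few columns, or atoms, of a matrix $A\in\R^{m\times N}$. In this paper the columns $a_1,\ldots,a_N$ always have Euclidean norm one, and all upper bounds assume $2\le m\le N$. Starting from $\Lambda^0=\emptyset$, iteration $\ell=0,1,\ldots$ forms
\begin{equation}\label{eq:omp}
\x^\ell=\mathop{\rm argmin}_{{\rm supp}(\z)\subset\Lambda^\ell}\|\y-A\z\|_2,\qquad
\br^\ell=\y-A\x^\ell,\qquad \bh^\ell=A^T\br^\ell .
\end{equation}
It then obtains $\Lambda^{\ell+1}$ by adjoining the index $j$ with the largest $\abs{\bh^\ell_j}$. Ties go to the smallest index, and the algorithm stops if $\br^\ell=0$ or $\bh^\ell=0$. We call the entries of $\bh^\ell$ {\em correlations}, and their computation the {\em matching step}.

Let $\Sigma_s$ be the set of vectors in $\R^N$ with at most $s$ nonzero entries. The matrix $A$ has the restricted isometry property $(s,\delta)$-RIP \cite{ct}, where $0\le\delta<1$, if
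$$
(1-\delta)\|\x\|_2^2\le\|A\x\|_2^2\le(1+\delta)\|\x\|_2^2\qquad\text{for all }\x\in\Sigma_s .
$$
Zhang \cite[Corollary 2.2]{zhang} proved that, under $(31s,1/3)$-RIP, OMP applied to $\y=A\x+\be$ with $\x\in\Sigma_s$ gives $\|\x^{30s}-\x\|_2\le C\|\be\|_2$ with an absolute constant $C$. For noiseless signals and a much smaller RIP constant, Wang and Shim \cite{wangshim} reduced the number of iterations to $\lceil 2.8s\rceil$.

The least squares problems in $K$ iterations cost $O(mK^2)$ operations altogether, by updating a QR factorization. For an unstructured matrix with $N\gg K$, the dominant expense is matching, which costs $O(KmN)$ \cite{tg}. If $A^TA$ has been computed beforehand, this can be replaced by $O(mN+K^2N)$ \cite{rze}.

\subsection{The Cost of Matching and Main Results}

The usual way to save matching steps is to change the algorithm. The orthogonal multi-matching pursuit $\OMMP(M)$ adjoins the $M$ indices with the largest $\abs{\bh^\ell_j}$ at each iteration \cite{lt,xu,wkls}. Xu \cite{xu} asked whether it needs only $O(s/M)$ iterations under RIP. He obtained such a bound for $M\le\sqrt s$, with a constant that grows with the ratio of the largest to the smallest nonzero entry of the signal. He also reported fast-decaying signals on which every choice of $M$ took at least $s$ iterations. The iteration bound for CoSaMP likewise depends on the decay, and reaches order $s$ \cite[Appendix B]{cosamp}.

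Counting iterations measures the cost only if each iteration needs its own product with $A^T$. This leads to two questions.
\begin{enumerate}[{\bf Question} 1]
\item {\em Can the run of OMP itself be computed at about the cost of one matching step and its least squares problems, whatever the decay of the signal?}
\item {\em Can the same be done for $\OMMP(M)$ with $M\ge2$?}
\end{enumerate}

We work in exact real arithmetic. An arithmetic operation, a square root, a comparison, reading an entry of $A$, and drawing a uniform random number each count as one operation. No preprocessing of $A$ is assumed.

\begin{defn}
In a run of at most $K$ iterations, iteration $\ell$ is {\em significant} if
$$
\|\bh^\ell\|_\infty\ \ge\ \frac{2}{\sqrt K}\,\|\br^\ell\|_2 .
$$
\end{defn}

Our first theorem answers Question 1 for significant iterations under RIP. It assumes no model for $\y$ and no gap between the largest correlations.

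\begin{thm}\label{th:exact}
Suppose that $A$ satisfies $(K,\delta)$-RIP, where $K\le m$. Let $\y\in\R^m$ and $0<\gamma\le1/2$. There is a randomized algorithm that, with probability at least $1-\gamma$, produces one after another exactly the sets $\Lambda^\ell$ and iterates $\x^\ell$ of the first $K$ iterations of OMP, and uses
\begin{equation}\label{eq:cost}
O\left(\frac{KN}{1-\delta}\log^3(2K)\log\frac N\gamma+mK^2+b\,mN\right)
\end{equation}
operations. Here $b$ is the number of performed iterations that are not significant.
\end{thm}

For sparse signals, every iteration is significant until the noise level is reached.

\begin{cor}\label{co:sparse}
Suppose that $A$ satisfies $(31s,1/3)$-RIP, where $31s\le m$. Let $\y=A\x+\be$ with $\x\in\Sigma_s$ and $\|\be\|_2\le\eta$. Stop OMP when $\|\br^\ell\|_2\le3\eta$ or $\ell=30s$. Then, with probability at least $1-\gamma$, the entire run is reproduced in
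$$
O\left(sN\log^3(2s)\log\frac N\gamma+ms^2\right)
$$
operations. When $\eta=0$, the final iterate is $\x$.
\end{cor}

Compared with $smN$, the saving is a factor $\min\{m,N/s\}$ up to logarithms, and the sizes of the entries of $\x$ play no role. The run is reproduced atom by atom, so results on the support found by OMP and on its order of selection continue to apply.

Theorem \ref{th:exact} follows from a result that needs no RIP. An {\em orthogonal pursuit of size $K$} is any procedure that uses \eqref{eq:omp} for at most $K$ iterations, with nested sets $\Lambda^\ell$ of at most $K$ linearly independent atoms, and stops if the residual vanishes. Its selection rule is arbitrary and may use everything computed so far.

Algorithm 1 replaces the matching step of such a pursuit. It uses a {\em tracker of accuracy $\tau$}, constructed in Lemma \ref{le:track}. A tracker receives vectors $\bv$ one at a time and, by sampling rows of $A$, answers each with an estimate of $A^T\bv$ whose entries have error at most $\tau$.

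\begin{algorithm}
\caption{Sampled matching at iteration $\ell$}
\begin{algorithmic}
\STATE {\bf Input:} residual $\br^\ell\ne0$, parameters $K$ and $\eps$
\STATE {\bf Kept between calls:} a threshold $\lambda$ and a tracker
\STATE {\bf if} $\ell=0$, set $\lambda=\|\br^0\|_2$ and open a tracker of accuracy $\eps\lambda/2$
\STATE feed $\br^\ell$ to the tracker and let $\bg$ be its answer
\WHILE{$\max\{\|\bg\|_\infty,\ \|\br^\ell\|_2/\sqrt K\}<\lambda$}
\STATE $\lambda=\min\{\lambda/2,\ \|\br^\ell\|_2\}$
\STATE replace the tracker by a new one of accuracy $\eps\lambda/2$
\STATE feed $\br^\ell$ to the tracker and let $\bg$ be its answer
\ENDWHILE
\STATE {\bf Output:} $\bg^\ell=\bg$ and $\tau_\ell=\eps\lambda/2$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:all}
Let $A$ be any matrix with normalized columns, and let $K\le m$, $0<\eps\le1$ and $0<\gamma\le1/2$. Call Algorithm 1 at every iteration of an orthogonal pursuit of size $K$. With probability at least $1-\gamma$, all its outputs satisfy
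\begin{equation}\label{eq:acc}
\|\bg^\ell-\bh^\ell\|_\infty\ \le\ \tau_\ell\ \le\ \eps\max\left\{\|\bh^\ell\|_\infty,\ \frac{\|\br^\ell\|_2}{\sqrt K}\right\},
\end{equation}
and all the calls together use
$$
O\left(\frac{KN}{\eps^2\sigma^2}\log^3(2K)\log\frac N\gamma\right)
$$
operations. Here $\sigma$ is the least singular value of the matrix of selected atoms ($\sigma=1$ if there are none). It need not be known in advance.
\end{thm}

Thus all $N$ correlations can be followed at an amortized polylogarithmic cost per column and iteration, when $\eps$ and $\sigma$ are bounded below. Only the selected atoms have to be well conditioned. The rest of the dictionary may be arbitrarily coherent.

We now come to Question 2. The next theorem shows that the atoms selected by $\OMMP(M)$ can solve a much harder looking problem. Its second part explains the last term of \eqref{eq:cost}.

\begin{thm}\label{th:hard}
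Fix integers $M\ge2$, $C\ge1$ and a number $0<\delta<1$. Let $G$ be a tripartite graph with parts of sizes $s$, $s$ and $n$, where $n\ge s\ge2$. In $O(sn\log n)$ operations one can construct vectors $\y,\y'$ and random matrices $A,A'$, with $O(s\log n)$ rows and $n+O(s)$ normalized columns, that have the following properties. Both matrices satisfy $(Cs,\delta)$-RIP with probability at least $1-1/n$, and
\begin{enumerate}[{\rm (i)}]
\item $\y=A\x$ for some $\x\in\Sigma_s$, and $G$ contains a triangle if and only if $\OMMP(M)$, run on $(A,\y)$, selects one of the last $n$ columns within $s$ iterations;
\item $G$ contains a triangle if and only if OMP, run on $(A',\y')$, selects one of the last $n$ columns within $s+1$ iterations.
\end{enumerate}
\end{thm}

Take $n=s^2$ and ignore logarithms. The standard implementations then cost $s^4$, while Corollary \ref{co:sparse} costs $s^3$. Suppose that the atoms in (i) or in (ii) could be found in $O(s^{4-c})$ operations for some $0<c\le1$. Split the vertices of an arbitrary $n$-vertex graph into $s$ groups of size $s$, and test each pair of groups against the whole vertex set. This detects a triangle in $O(n^{3-c/2})$ operations, up to logarithms. Achieving such a bound without fast matrix multiplication is a long-standing problem, equivalent to the same problem for Boolean matrix products \cite{ww}. In this sense, selecting several atoms at once obstructs the acceleration available for OMP. This is a conditional obstruction, and it concerns the selected atoms rather than the recovered signal.

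\begin{remark}
Randomized matching steps have been studied before. Rows or entries are sampled in \cite{peel,rkr,tiwari}, columns are sampled in \cite{hvv}, and hashing is used in \cite{jtd}. Sampling also gives sublinear first-order methods for approximate convex optimization \cite{chw,jkn}. Estimating $A^T\br^\ell$ afresh by the estimator of Lemma \ref{le:est} takes about $\|\br^\ell\|_2^2/\|\bh^\ell\|_\infty^2$ rows. For a signal with $s$ equal entries this adds up to about $s^2N$ operations, which is no polynomial saving when $m$ has order $s\log N$. We are not aware of an earlier bound for the exact run of OMP whose $N$-dependent term is nearly linear in $KN$.
\end{remark}

\begin{remark}
Lemma \ref{le:est} is the $\ell_2$-sampling estimator used by Clarkson, Hazan and Woodruff \cite{chw}. The dyadic decomposition in Lemma \ref{le:track} goes back to the Rademacher--Menshov inequality, and multiscale schemes for maintaining a matrix--vector product occur in \cite{blss,cjjs}. The closest tool is that of Carmon, Jambulapati, Jin and Sidford \cite{cjjs}, whose cost is governed by the squared length of the path of input vectors. We use the square variation instead, which for OMP can be smaller by a factor of order $K$. A separate argument, based on Lemma \ref{le:ahead}, removes the dependence on the dynamic range.
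\end{remark}

\begin{remark}
The bounds concern dense matrices. They promise no gain when $A^T$ can be applied by a fast transform. We have not optimized the logarithmic factors, analyzed rounding errors, or carried out numerical experiments.
\end{remark}

\section{Extension}

The homotopy method \cite{opt,lars} for the Lasso also performs a full matching step each time it adds or removes an atom. For $t>0$, let
\begin{equation}\label{eq:lasso}
\x(t)\in\mathop{\rm argmin}_{\z\in\R^N}\ \tfrac12\|\y-A\z\|_2^2+t\|\z\|_1,\qquad \br(t)=\y-A\x(t).
\end{equation}
The residual $\br(t)$ is unique and continuous in $t$. We call the path {\em nondegenerate} at $t$ if the columns with $\abs{\ip{a_j,\br(t)}}=t$ are linearly independent and at most one of them has coefficient zero. This is the usual assumption that atoms enter and leave one at a time. Under it, $\x(t)$ is unique and piecewise affine, and the homotopy method follows it as $t$ decreases, using $O(mN)$ operations per piece.

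For $L\ge1$, the analogue of the significant iterations is the range
$$
I_L=\{t>0:\ t\ge\|\br(t)\|_2/\sqrt L\}.
$$
On this range we need no bound on any singular value.

\begin{thm}\label{th:lasso}
Let $A$ be any matrix with normalized columns, and let $\y\ne0$, $L\ge1$, $0<\eps\le1$ and $0<\gamma\le1/2$. Then $I_L$ is an interval. Suppose that the path is nondegenerate on $I_L$ and has $T$ pieces there. Suppose also that, for every $t\in I_L$, at most $w\ge1$ columns satisfy $\abs{\ip{a_j,\br(t)}}\ge(1-\eps)t$. Then, with probability at least $1-\gamma$, the exact path on $I_L$ can be computed in
$$
O\left(\frac{LN}{\eps^2}\log^3\frac{2L}{\eps}\,\log\frac{LN}{\eps\gamma}+mw\Big(T+\frac L{\eps^2}\Big)\right)
$$
operations, without knowledge of $T$ or $w$.
\end{thm}

\begin{remark}
The first term does not depend on the number of breakpoints or on the ratio of the largest to the smallest penalty. For $L=m/(2\ln N)\ge1$, the range $I_L$ reaches the customary statistical level $t=\|\br(t)\|_2\sqrt{2\ln N/m}$. For fixed $\eps$, the first term is then the cost of polylogarithmically many products with $A^T$. The proof uses the variational inequalities that underlie safe screening rules \cite{evr,wwy}. Sequential rules of that kind compute a full product with $A^T$ at each new value of the penalty, whereas here one tracker serves the whole path.
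\end{remark}

\appendix

\section{Lemmas}

We write $A_\Lambda$ for the submatrix formed by the columns in $\Lambda$, and $A_{ij}$ for the entries of $A$.

\begin{lem}\label{le:est}
Let $\bd\in\R^m$, $\tau>0$ and $0<p\le1/2$. In
$$
O\left(N\Big(1+\frac{\|\bd\|_2^2}{\tau^2}\Big)\log\frac Np\right)
$$
operations one can compute a random vector $\Est(\bd,\tau)$ such that, with probability at least $1-p$,
$$
\|\Est(\bd,\tau)-A^T\bd\|_\infty\le\tau .
$$
\end{lem}

\begin{proof}
If $\bd=0$, return $0$. Otherwise draw a row index $i$ with probability $\bd_i^2/\|\bd\|_2^2$, and set $X_j=\|\bd\|_2^2A_{ij}/\bd_i$ for all $j$. This takes $O(m+N)=O(N)$ operations, and
$$
\mathbb E X_j=\ip{a_j,\bd},\qquad \mathbb E X_j^2\le\|\bd\|_2^2\|a_j\|_2^2=\|\bd\|_2^2 .
$$
By Chebyshev's inequality, the mean of $\lceil4\|\bd\|_2^2/\tau^2\rceil$ independent copies of $X_j$ is within $\tau$ of $\ip{a_j,\bd}$ with probability at least $3/4$. Take the coordinatewise median of $R$ independent means, where $R$ is the least odd integer above $8\ln(N/p)$. By Hoeffding's inequality, a given coordinate has error greater than $\tau$ with probability at most $e^{-R/8}\le p/N$. A union bound gives the accuracy. The operation count follows because medians can be found in linear time.
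\end{proof}

We say that a call of $\Est$ {\em fails} if its error exceeds the requested accuracy. Every call uses fresh randomness. Hence, conditionally on the past, it fails with probability at most $p$, even if its input depends on earlier calls.

For a sequence $\bv_0,\ldots,\bv_n$ in $\R^m$, define its {\em square variation} by
$$
V=\|\bv_0\|_2^2+\max_{0\le t_0<\cdots<t_k\le n}\ \sum_{i=1}^k\|\bv_{t_i}-\bv_{t_{i-1}}\|_2^2 ,
$$
where the maximum is also over $k\ge0$.

\begin{lem}\label{le:track}
Given an integer $H\ge1$, $\tau>0$ and $0<p\le1/2$, there is a tracker with the following properties. It receives $\bv_0,\ldots,\bv_n$ one at a time, where $n<H$, and answers $\bv_t$ with a vector $\bg_t$ after one call of $\Est$. If no call fails, then $\|\bg_t-A^T\bv_t\|_\infty\le\tau$ for all $t$. Its total number of operations is
$$
O\left(N\Big(n+1+\frac V{\tau^2}\log^3(2H)\Big)\log\frac Np\right).
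$$
\end{lem}

\begin{proof}
Put $D=\lceil\log_2H\rceil+1$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. Define
$$
\bg_0=\Est(\bv_0,\tau/D),\qquad
\bg_t=\bg_{t^-}+\Est(\bv_t-\bv_{t^-},\tau/D).
$$
Passing from $t$ to $t^-$ removes one nonzero binary digit, and $t<H$ has at most $D-1$ such digits. Thus $\bg_t$ is a sum of at most $D$ estimates whose targets add up to $A^T\bv_t$. This proves the accuracy.

The length $t-t^-$ takes at most $D-1$ values. Intervals $(t^-,t]$ of equal length are disjoint. Therefore
$$
\|\bv_0\|_2^2+\sum_{t=1}^n\|\bv_t-\bv_{t^-}\|_2^2\le DV .
$$
Summing the bound of Lemma \ref{le:est}, with accuracy $\tau/D$, gives the operation count.
\end{proof}

The next lemma says that the residuals of a pursuit have small square variation. It also says that, when all correlations are small, removing much energy requires many atoms, no matter how they are chosen.

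\begin{lem}\label{le:ahead}
Consider an orthogonal pursuit whose selected atoms form a matrix with least singular value $\sigma$. For $\ell\le\ell'$,
\begin{equation}\label{eq:ahead}
\|\br^\ell-\br^{\ell'}\|_2^2=\|\br^\ell\|_2^2-\|\br^{\ell'}\|_2^2
\le\frac{\#(\Lambda^{\ell'}\setminus\Lambda^\ell)}{\sigma^2}\,\|\bh^\ell\|_\infty^2 .
\end{equation}
In particular, $\br^\ell,\ldots,\br^{\ell'}$ has square variation at most $2\|\br^\ell\|_2^2$.
\end{lem}

\begin{proof}
Set $\bu=\x^{\ell'}-\x^\ell$ and $\bd=A\bu=\br^\ell-\br^{\ell'}$. Since $\bu$ is supported in $\Lambda^{\ell'}$, the vector $\bd$ is orthogonal to $\br^{\ell'}$. This gives the equality in \eqref{eq:ahead}, and also $\|\bd\|_2^2=\ip{\br^\ell,\bd}=\ip{\bh^\ell,\bu}$. The vector $\bh^\ell$ vanishes on $\Lambda^\ell$, and $\|\bu\|_2\le\|\bd\|_2/\sigma$. Hence
$$
\|\bd\|_2^2\le\sqrt{\#(\Lambda^{\ell'}\setminus\Lambda^\ell)}\ \|\bh^\ell\|_\infty\,\frac{\|\bd\|_2}{\sigma},
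$$
which proves the inequality. The last assertion follows by telescoping the equality.
\end{proof}

For the Lasso, an inequality for the rescaled residual replaces orthogonality. Recall the optimality conditions: $\z$ minimizes \eqref{eq:lasso} if and only if $\bv=(\y-A\z)/t$ satisfies
\begin{equation}\label{eq:kkt}
\|A^T\bv\|_\infty\le1,\qquad \ip{A\z,\bv}=\|\z\|_1 .
\end{equation}

\begin{lem}\label{le:dual}
For any matrix $A$, let $\bv(t)=\br(t)/t$. If $0<t'<t$, then
$$
\|\bv(t')-\bv(t)\|_2^2\le\|\bv(t')\|_2^2-\|\bv(t)\|_2^2 .
$$
\end{lem}

\begin{proof}
Write $\bv=\bv(t)$, $\bv'=\bv(t')$ and $\bd=\bv'-\bv$. By \eqref{eq:kkt},
$$
\ip{A\x(t),\bv'}\le\|\x(t)\|_1=\ip{A\x(t),\bv},
$$
that is, $\ip{\y-t\bv,\bd}\le0$. Exchanging $t$ and $t'$ gives $\ip{\y-t'\bv',\bd}\ge0$. Thus $t'\ip{\bv',\bd}\le t\ip{\bv,\bd}$, or equivalently
$$
t'\|\bd\|_2^2\le(t-t')\ip{\bv,\bd}.
$$
So $\ip{\bv,\bd}\ge0$, and the claim follows by expanding $\|\bv+\bd\|_2^2$.
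\end{proof}

\section{Proofs of Theorem \ref{th:exact} and Theorem \ref{th:all}}

\begin{proof}[Proof of Theorem \ref{th:all}]
Use the trackers of Lemma \ref{le:track} with $H=K$ and $p=\gamma/(3K^2)$. Within one call of Algorithm 1, the first pass through the loop gives $\lambda\le\|\br^\ell\|_2$, and every further pass halves $\lambda$. The loop ends at the latest when $\lambda\le\|\br^\ell\|_2/\sqrt K$. Hence the whole pursuit calls $\Est$ at most
$$
K\big(2+\lceil\log_2\sqrt K\rceil\big)\le3K^2
$$
times. With probability at least $1-\gamma$, none of these calls fails. We argue on that event.

We first check the accuracy. The left inequality in \eqref{eq:acc} is Lemma \ref{le:track}. When the loop ends, $\max\{\|\bg^\ell\|_\infty,\|\br^\ell\|_2/\sqrt K\}\ge\lambda$. Since $\tau_\ell\le\lambda/2$, it follows that
$$
\max\{\|\bh^\ell\|_\infty,\ \|\br^\ell\|_2/\sqrt K\}\ge\lambda/2=\tau_\ell/\eps .
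$$
This is the right inequality.

We next bound the cost. Call the lifetime of one tracker a {\em phase}, and number the phases $q=1,\ldots,Q$. Let phase $q$ have threshold $\lambda_q$ and begin at iteration $\ell_q$. Several phases may begin at the same iteration. Put
$$
k_q=\frac{\|\br^{\ell_q}\|_2^2}{\lambda_q^2}.
$$
We claim that
\begin{equation}\label{eq:start}
1\le k_q\le4K,\qquad \|\bh^{\ell_q}\|_\infty\le3\lambda_q .
\end{equation}
By construction $\lambda_q\le\|\br^{\ell_q}\|_2$, so $k_q\ge1$. If $\lambda_q=\|\br^{\ell_q}\|_2$, then $k_q=1$, and $\|\bh^{\ell_q}\|_\infty\le\lambda_q$ because the columns are normalized. Otherwise $q>1$ and $\lambda_{q-1}=2\lambda_q$. The loop condition that ended phase $q-1$ then gives
$$
\|\br^{\ell_q}\|_2<\sqrt K\lambda_{q-1},\qquad
\|\bh^{\ell_q}\|_\infty<\lambda_{q-1}+\frac{\eps\lambda_{q-1}}2\le3\lambda_q .
$$
This proves \eqref{eq:start}.

For $q<Q$, let $\Delta_q=\#(\Lambda^{\ell_{q+1}}\setminus\Lambda^{\ell_q})$, so that $\sum_{q<Q}\Delta_q\le K$. Lemma \ref{le:ahead} and \eqref{eq:start} give
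$$
\|\br^{\ell_q}\|_2^2\le\frac{9\Delta_q\lambda_q^2}{\sigma^2}+\|\br^{\ell_{q+1}}\|_2^2 .
$$
Dividing by $\lambda_q^2$ and using $\lambda_{q+1}\le\lambda_q/2$, we obtain
\begin{equation}\label{eq:rec}
k_q\le\frac{9\Delta_q}{\sigma^2}+\frac{k_{q+1}}4\qquad(q<Q).
\end{equation}
Sum \eqref{eq:rec} over $q<Q$ and add $k_Q\le4K$. Since $\sigma\le1$, the result is
\begin{equation}\label{eq:sum}
Q\le\sum_{q=1}^Qk_q\le\frac43\left(\frac{9K}{\sigma^2}+4K\right)\le\frac{18K}{\sigma^2}.
\end{equation}

By Lemma \ref{le:ahead}, the vectors fed to tracker $q$ have square variation $V\le2\|\br^{\ell_q}\|_2^2$. Its accuracy is $\tau=\eps\lambda_q/2$, so $V/\tau^2\le8k_q/\eps^2$. At most $K+Q$ vectors are fed to all the trackers together. By Lemma \ref{le:track}, the total cost is
$$
O\left(N\Big(K+Q+\frac{\log^3(2K)}{\eps^2}\sum_{q=1}^Qk_q\Big)\log\frac Np\right).
$$
This also covers the norms computed in the loop conditions. Since $\log(N/p)=O(\log(N/\gamma))$, the theorem follows from \eqref{eq:sum}.
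\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
At iteration $\ell$, stop if $\br^\ell=0$. Otherwise call Algorithm 1 with $\eps=1/16$, and form the set of candidates
$$
J^\ell=\{j:\ \abs{\bg^\ell_j}\ge\|\bg^\ell\|_\infty-2\tau_\ell\}.
$$
Compute $\bh^\ell_j=\ip{a_j,\br^\ell}$ exactly for $j\in J^\ell$. Stop if all these numbers vanish. Otherwise select the candidate with the largest $\abs{\bh^\ell_j}$, breaking ties by index, and update the least squares solution. This is an orthogonal pursuit of size $K$, and RIP gives $\sigma^2\ge1-\delta$. We argue on the event of Theorem \ref{th:all}.

If $\abs{\bh^\ell_j}=\|\bh^\ell\|_\infty$, then
$$
\abs{\bg^\ell_j}\ge\|\bh^\ell\|_\infty-\tau_\ell\ge\|\bg^\ell\|_\infty-2\tau_\ell .
$$
So $J^\ell$ contains every maximizer. By induction on $\ell$, our sets and iterates are those of OMP.

Theorem \ref{th:all} accounts for the first term of \eqref{eq:cost}, and the least squares updates cost $O(mK^2)$. It remains to count the exact correlations, which cost $O(m\,\#J^\ell)$ at iteration $\ell$. Every $j\in J^\ell$ satisfies
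$$
\abs{\bh^\ell_j}\ge\|\bg^\ell\|_\infty-3\tau_\ell\ge\|\bh^\ell\|_\infty-4\tau_\ell .
$$
At a significant iteration, \eqref{eq:acc} gives $\tau_\ell\le\|\bh^\ell\|_\infty/16$, and hence
$$
\abs{\bh^\ell_j}\ge\frac34\|\bh^\ell\|_\infty\ge\frac{3}{2\sqrt K}\|\br^\ell\|_2\qquad(j\in J^\ell).
$$
If $J^\ell$ contained a set $J$ of $K$ indices, RIP would give
$$
\frac94\|\br^\ell\|_2^2\le\|A_J^T\br^\ell\|_2^2\le(1+\delta)\|\br^\ell\|_2^2,
$$
which is impossible. Thus $\#J^\ell<K$ at significant iterations, and together they cost $O(mK^2)$. Each of the other $b$ iterations costs $O(mN)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sparse}]
Take $K=30s$, and consider an iteration $\ell<K$ with $\|\br^\ell\|_2>3\eta$. The vector $\bu=\x-\x^\ell$ lies in $\Sigma_{31s}$, and $\br^\ell=A\bu+\be$. By RIP,
$$
\|\bu\|_2\le\sqrt{3/2}\,\big(\|\br^\ell\|_2+\|\be\|_2\big)\le\frac43\sqrt{3/2}\,\|\br^\ell\|_2 .
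$$
Since $\bh^\ell$ vanishes on $\Lambda^\ell$, at most $s$ coordinates contribute to $\ip{\bh^\ell,\bu}$. Therefore
$$
\frac23\|\br^\ell\|_2^2\le\ip{\br^\ell,\br^\ell-\be}=\ip{\bh^\ell,\bu}\le\sqrt s\,\|\bh^\ell\|_\infty\|\bu\|_2 .
$$
The two estimates give
$$
\|\bh^\ell\|_\infty\ge\frac{\|\br^\ell\|_2}{\sqrt{6s}}\ge\frac{2\|\br^\ell\|_2}{\sqrt{30s}}.
$$
So every performed iteration is significant, and Theorem \ref{th:exact} applies with $b=0$. If $\eta=0$, either the residual vanishes, in which case RIP gives $\x^\ell=\x$, or $30s$ iterations are performed, in which case Zhang's theorem gives $\x^{30s}=\x$.
\end{proof}

\section{Proof of Theorem \ref{th:hard}}

\begin{proof}
Let the parts of $G$ be $X$, $Y$ and $Z$, of sizes $s$, $s$ and $n$. Index $X$ by $i=1,\ldots,s$ and $Z$ by $j=1,\ldots,n$. Let $u_i,v_j\in\{0,1\}^s$ record the neighbors of $i$ and of $j$ in $Y$, and let $w_j\in\{0,1\}^s$ record the neighbors of $j$ in $X$. With $e_i$ the standard basis of $\R^s$, set
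$$
p_i=(u_i,\,se_i),\qquad q_j=(v_j,\,w_j),\qquad F_{ij}=\ip{p_i,q_j}=\ip{u_i,v_j}+s\,(w_j)_i .
$$
The $F_{ij}$ are nonnegative integers, and
\begin{equation}\label{eq:tri}
F_{ij}\ge s+1\quad\Longleftrightarrow\quad i\text{ and }j\text{ lie in a common triangle.}
\end{equation}
The construction uses $p_i$ and $q_j$ but never computes $F_{ij}$.

Let $B$ be an $m_0\times n$ matrix with independent uniform entries $\pm1/\sqrt{m_0}$. For a suitable $m_0=O(s\log n)$, it satisfies $(Cs,\delta/2)$-RIP with probability at least $1-1/n$ \cite{bddw}. The same is then true of the block diagonal matrix ${\rm diag}(I,B)$, for an identity block of any size.

To each column $a_0$ of ${\rm diag}(I,B)$ we attach a short vector $z$, called its {\em tag}, and form the unit column
$$
a=\Big(\sqrt{1-\|z\|_2^2}\ a_0,\ z\Big).
$$
The columns arising from $B$ come last and are denoted by $c_1,\ldots,c_n$. The inner product of a column arising from $I$ with any other column is the inner product of their tags.

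Let $\xi>0$ be small. We write $O^*(\xi^k)$ for a quantity bounded by $\xi^k$ times a polynomial in $s$ that depends only on $M$, $C$ and $\delta$. All the tags will have norm $O^*(\xi)$, so attaching them changes the RIP constant of order $Cs$ by $O^*(\xi^2)$. We take $\xi$ to be the reciprocal of a sufficiently large polynomial in $s$. Then $(Cs,\delta)$-RIP holds whenever $B$ has the property above, and the error terms below are smaller than the gaps with which they are compared. Both constructions take $O(sn\log n)$ operations.

\smallskip
(i) Use an identity block of size $Ms$. It yields columns $f_i$ and $d_{i,k}$, where $1\le i\le s$ and $1\le k<M$. The tags lie in $\R^{2s}\times\R^s$ and are
$$
f_i:\ \xi\,(p_i,\,e_i),\qquad
d_{i,k}:\ \xi\,\big(0,\,(s+\tfrac12)e_i\big),\qquad
c_j:\ \xi\,(q_j,\,0).
$$
This defines $A$. Put $\y=\sum_{i=1}^s\xi^{3i}f_i$, a combination of $s$ columns.

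Suppose that the set $\Lambda$ selected in the first $i-1$ iterations consists exactly of the columns $f_{i'}$ and $d_{i',k}$ with $i'<i$. This holds for $i=1$. Let $P$ be the orthogonal projection onto their span. We have $A_\Lambda^TA_\Lambda=I+O^*(\xi^2)$, and $A_\Lambda^Ta=O^*(\xi^2)$ for every unselected column $a$. Hence $\|Pa\|_2=O^*(\xi^2)$. The residual is $\br=\xi^{3i}(I-P)(f_i+O^*(\xi^3))$, so
$$
\xi^{-3i}\ip{a,\br}=\ip{a,f_i}-\ip{Pa,Pf_i}+O^*(\xi^3)=\ip{a,f_i}+O^*(\xi^3).
$$
For the unselected columns, the main terms are
$$
\ip{a,f_i}=\begin{cases}
1,& a=f_i,\\
\xi^2(s+\frac12),& a=d_{i,k},\\
\xi^2F_{ij},& a=c_j,\\
\xi^2\ip{u_i,u_{i'}}\in[0,\xi^2s],& a=f_{i'},\ i'>i,\\
0,& a=d_{i',k},\ i'>i .
\end{cases}
$$
If $i$ lies in no triangle, then $F_{ij}\le s$ for all $j$, by \eqref{eq:tri}. The $M$ selected columns are then $f_i,d_{i,1},\ldots,d_{i,M-1}$, and the induction continues. If $i$ lies in a triangle, the second largest correlation belongs to some $c_j$, which is selected because $M\ge2$. This proves (i).

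\smallskip
(ii) Use an identity block of size $s+1$, which yields columns $f_1,\ldots,f_{s+1}$. Set $p_0=p_{s+1}=0$, extend $F_{ij}=\ip{p_i,q_j}$ accordingly, and put $\beta_i=s+1/(i+1)$. The tags lie in $\R^{2s}\times\R$ and are
$$
f_i:\ \big(\xi^2(p_{i-1}-p_i),\ \xi^2(1+\xi^3\beta_i)\big),\qquad
c_j:\ (\xi q_j,\ \xi^2).
$$
This defines $A'$. Let $\y'$ be the last standard basis vector. Then
$$
\ip{f_i,\y'}=\xi^2(1+\xi^3\beta_i),\qquad \ip{c_j,\y'}=\xi^2,
$$
and, for $i\ne i'$,
$$
\ip{f_i,f_{i'}}=O^*(\xi^4),\qquad
\ip{f_i,c_j}=\xi^3(F_{i-1,j}-F_{ij})+O^*(\xi^4).
$$
Suppose that OMP has selected exactly $f_1,\ldots,f_i$, where $0\le i\le s$. By the normal equations, each least squares coefficient equals $\xi^2(1+O^*(\xi^3))$. The differences $F_{i'-1,j}-F_{i'j}$ telescope over $i'\le i$, so the residual $\br$ satisfies
\begin{align*}
\xi^{-2}\ip{f_{i'},\br}&=1+\xi^3\beta_{i'}+O^*(\xi^4)\qquad(i'>i),\\
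\xi^{-2}\ip{c_j,\br}&=1+\xi^3F_{ij}+O^*(\xi^4).
\end{align*}
The numbers $s+1>\beta_1>\cdots>\beta_{s+1}>s$ are separated by at least $(s+2)^{-2}$. Thus the next atom is $f_{i+1}$ if $\max_jF_{ij}\le s$, and is some $c_j$ otherwise. Induction and \eqref{eq:tri} prove (ii).
\end{proof}

\section{Proof of Theorem \ref{th:lasso}}

\begin{proof}
Let $\bv(t)=\br(t)/t$, so that $I_L=\{t>0:\|\bv(t)\|_2^2\le L\}$. By Lemma \ref{le:dual}, $\|\bv(t)\|_2$ does not decrease as $t$ decreases. Hence $I_L$ is an interval. For $t\ge t_0:=\|\y\|_2$, conditions \eqref{eq:kkt} give $\x(t)=0$, and $\|\bv(t_0)\|_2=1$. Put $\eta=\eps/3$. Open a single tracker of accuracy $\eta$, with $H=\lceil L/\eta^2\rceil+1$ and $p=\gamma/H$.

The algorithm proceeds in stages $k=0,1,\ldots$. At the start of stage $k$ it holds $t_k\in I_L$ and $\x(t_k)$. It feeds $\bv(t_k)$ to the tracker, receives $\bg_k$, and sets
$$
W_k=\{j:\ \abs{(\bg_k)_j}\ge1-2\eta\}.
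$$
It then follows the Lasso path of the submatrix $A_{W_k}$ downward from $t_k$. Write $\tilde\bv(t)$ for the residual of this restricted problem divided by $t$. The stage lasts as long as
\begin{equation}\label{eq:stage}
\|\tilde\bv(t)\|_2^2\le\min\{\|\bv(t_k)\|_2^2+\eta^2,\ L\}.
\end{equation}
Let $t_{k+1}$ be the infimum of these values of $t$. The algorithm stops if $t_{k+1}=0$ or if the minimum in \eqref{eq:stage} is $L$. We also stop it after $H$ stages. With probability at least $1-\gamma$ no call of $\Est$ fails, and we argue on that event.

We first show that the restricted path is the true path during the stage. For $j\notin W_k$ we have $\abs{\ip{a_j,\bv(t_k)}}<1-\eta$. By \eqref{eq:kkt}, the support of $\x(t_k)$ lies in $W_k$, and so $\tilde\bv(t_k)=\bv(t_k)$. Apply Lemma \ref{le:dual} to $A_{W_k}$. Together with \eqref{eq:stage}, it gives $\|\tilde\bv(t)-\bv(t_k)\|_2\le\eta$ throughout the stage. Since the columns are normalized,
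\begin{equation}\label{eq:strict}
\abs{\ip{a_j,\tilde\bv(t)}}<1\qquad(j\notin W_k).
\end{equation}
Thus the restricted solution, extended by zeros, satisfies \eqref{eq:kkt} for the full matrix. By \eqref{eq:strict}, both problems have the same columns with $\abs{\ip{a_j,\br(t)}}=t$, so the restricted path is nondegenerate as well.

By continuity, every stage after which the algorithm continues increases $\|\bv\|_2^2$ by exactly $\eta^2$. Hence one of the first two stopping conditions occurs within $H$ stages. If $t_{k+1}=0$, the whole path has been found. In the other case, the strict inequalities \eqref{eq:strict} persist slightly below $t_{k+1}$. The two paths still agree there and have $\|\bv(t)\|_2^2>L$. Thus $t_{k+1}$ is the left endpoint of $I_L$.

It remains to count operations. By Lemma \ref{le:dual} and telescoping, the sequence $\bv(t_0),\bv(t_1),\ldots$ has square variation at most $L$. Lemma \ref{le:track} gives the first term in the theorem, which also covers forming the sets $W_k$. Each $j\in W_k$ satisfies
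$$
\abs{\ip{a_j,\bv(t_k)}}\ge1-3\eta=1-\eps,
$$
so $\#W_k\le w$. The factorization of the active columns is carried from one stage to the next. Hence each piece of a restricted path costs $O(mw)$. On a piece the residual is affine in $t$, so the end of a stage is found by solving a quadratic equation. The stages cut the $T$ pieces into at most $T+H$ pieces, which gives the second term.
\end{proof}

\end{document}
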